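\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,paralist}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\CV}{CV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The error floor of cross-validated ridge updating\\ in high-dimensional Gaussian regression}
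\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A regression model can be learned from a sequence of data sets by shrinking each new ridge fit towards the previous one. We ask how many data sets this procedure can make use of when each penalty parameter is chosen by unconstrained leave-one-out cross-validation. We consider independent data sets from one Gaussian linear model, each with $n$ samples and $p$ Gaussian covariates. The covariance matrix $\Sg$ of the covariates is well-conditioned, the initial error is bounded, and $p/n$ tends to a positive, finite limit other than one. Once the number of data sets far exceeds $\sqrt{p}$, the squared error per coefficient levels off at $\alpha \sigma^2 n^{-1} (2/\tr \Sg^2)^{1/2}$. Here $\sigma^2$ is the noise variance and $\alpha = 0.8399\ldots$ is Shepp's optimal stopping constant. From then on cross-validation discards about one data set in five. For $\Sg = \I$ and an initial error bounded away from zero we find the whole learning curve. The estimator matches pooled least squares while the number of data sets is large but $o(\sqrt{p})$, and an unlimited supply is worth about $0.84\sqrt{p}$ pooled data sets. In that setting no rotation-invariant tuning rule that sees only the current design and residuals keeps pace with pooling when the number of data sets is of order $\sqrt{p}$.
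\end{abstract}

\section{Introduction}
When data on one regression relation accrue in batches, the model may be refitted at each arrival with the previous fit as an anchor. \citet{VWB2020} do so by ridge regression with the previous estimate as shrinkage target. They choose the penalty parameter by cross-validation, with or without a constraint on the fit to earlier data. Their first simulation uses Gaussian covariates, more covariates than samples, and unconstrained leave-one-out cross-validation (LOOCV). Over 25 updates the spread of the estimates appears to vanish. This version of the procedure is attractive, as it stores one vector and asks nothing of the user.

The same recursion has since been studied in continual learning. \citet{Zhao2024} match the pooled estimator by means of matrix-valued penalties, and \citet{Levi2025} obtain optimal rates for noiseless data from a prescribed increasing penalty. Closest to our setting, \citet{Karp2026a} and \citet{Karp2026b} compute the exact high-dimensional risk for nonrandom penalties, letting the dimension grow while the number of data sets is fixed. For a single data set, LOOCV selects a ridge penalty whose risk is optimal up to an additive $o(1)$ \citep{Pati2021,Hast2022}. \citet{Shen2026} justify cross-validation for weak signals, under conditions that make its sampling fluctuations negligible. These results do not determine the outcome of many cross-validated updates. As the target improves, the gain on offer from one data set shrinks until it is of the same size as the loss caused by those fluctuations. Each such loss is then passed on to the next target.

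Here we ask how many data sets the cross-validated estimator can make use of. We answer this for Gaussian data with well-conditioned covariance and a dimension $p$ proportional, but not asymptotically equal, to the sample size $n$. The error settles at a floor of order $\sqrt{p}/n$. This is the order at which one data set can no longer tell the target from the truth \citep{Ings2010}. We determine the floor exactly, and for every such covariance it involves the same constant, known from the optimal stopping problem of \citet{Shep1969}. The limit law of the selected penalty follows. For uncorrelated, standardized covariates the estimator is then compared with pooled least squares and with other rules that tune on the current data set only. All proofs are in the Supplementary Material at the end of the paper.

\section{Methods}
\subsection{Model and updating scheme}
The $t$-th data set obeys $\Y_t = \X_t \bb + \be_t$, with $\X_t$ an $n \times p$ design matrix. Starting from $\hat{\bb}_0 = \bb_0$, the updated ridge estimator of \citet{VWB2020} is
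\begin{equation} \label{eq:update}
\hat{\bb}_t = \arg\min_{\mathbf{b}} \big\{ \| \Y_t - \X_t \mathbf{b} \|^2 + \lambda_t \| \mathbf{b} - \hat{\bb}_{t-1} \|^2 \big\}
= (\X_t^\top \X_t + \lambda_t \I)^{-1} (\X_t^\top \Y_t + \lambda_t \hat{\bb}_{t-1}).
\end{equation}
The values $\lambda_t = 0$ and $\lambda_t = \infty$ are understood as limits. The latter leaves the estimate unchanged. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $n \to \infty$, and $p$, $\bb$, $\bb_0$, $\Sg$, $\sigma$ and $t$ may depend on $n$. We make the following assumption.
\begin{itemize}
\item[\underline{\textit{A1}}] The rows of all $\X_t$ are $\mathcal{N}(\mathbf{0}, \Sg)$, the elements of all $\be_t$ are $\mathcal{N}(0, \sigma^2)$ with $\sigma > 0$, and all these are independent. The eigenvalues of $\Sg$ lie in $[\kappa^{-1}, \kappa]$ for a fixed $\kappa$, and $p/n \to \gamma \in (0,\infty) \setminus \{1\}$. The vector $\bb_0$ is nonrandom and $\|\bb_0 - \bb\|/\sigma$ is bounded.
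\end{itemize}

\subsection{Choice of the penalty parameter}
Let $\hat{\bb}_t^{(-i)}(\lambda)$ be the estimator (\ref{eq:update}) with penalty $\lambda$ and target $\hat{\bb}_{t-1}$, computed without the $i$-th sample $(\x_{t,i}, Y_{t,i})$ of the current data set. Unless stated otherwise, $\lambda_t$ is the global minimizer over $[0,\infty]$ of
\[
n^{-1} \sum\nolimits_{i=1}^n \big[ Y_{t,i} - \x_{t,i}^\top \hat{\bb}_t^{(-i)}(\lambda) \big]^2 ,
\]
with ties resolved in favor of the largest penalty.

Some notation is needed to describe this choice. Let $G$ be standard normal with density $\phi$ and distribution function $\Phi$, and write $v_+ = \max(v,0)$. Define
\begin{align*}
m_1(v) &= \E (v+G)_+ = v\Phi(v) + \phi(v), \\
m_2(v) &= \E (v+G)_+^2 = (1+v^2)\Phi(v) + v\phi(v), \\
b(v) &= m_2(v) - 2 v\, m_1(v) = (1-v^2)\Phi(v) - v\phi(v).
\end{align*}
The function $b$ has exactly one positive root (Lemma \ref{lem:ode}),
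\[
\alpha = 0.8399\ldots
\]
This is the constant of \citet{Shep1969}: for a Brownian motion $W$, the expectation of $W(s)/(1+s)$ is maximized by stopping when $W(s)$ reaches $\alpha\sqrt{1+s}$. Indeed, his equation $\alpha = (1-\alpha^2)\int_0^\infty e^{\alpha s - s^2/2}\,ds$ is $b(\alpha) = 0$. Finally, put
\[
h = (2/\tr \Sg^2)^{1/2},
\]
which is of order $p^{-1/2}$.

\subsection{Updating in the long run}
The main result states that the error decreases at least at the usual rate for about $\sqrt{p}$ updates and then stops decreasing.

\begin{theorem} \label{thm:floor} (Error floor of the cross-validated updated ridge estimator) \\
Suppose that A1 holds.
\begin{compactitem}
\item[i)] There is a constant $C$ such that $\E\|\hat{\bb}_t - \bb\|^2 \le C\sigma^2 (t^{-1} + p^{-1/2})$ for all large $n$ and all $t \ge 1$.
\item[ii)] Let $t/\sqrt{p} \to \infty$. For any nonrandom symmetric matrices $\A$ with $\|\A\|$ bounded,
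\[
\E \Big| \frac{n}{\sigma^2 h p} (\hat{\bb}_t - \bb)^\top \A (\hat{\bb}_t - \bb) - \alpha \frac{\tr \A}{p} \Big| \to 0 .
\]
In particular, $p^{-1}\|\hat{\bb}_t - \bb\|^2$ divided by $\alpha \sigma^2 n^{-1} (2/\tr\Sg^2)^{1/2}$ tends to one in probability and in mean.
\end{compactitem}
\end{theorem}

Part \textit{ii)} puts no upper limit on $t$. It therefore also covers the case in which $t \to \infty$ first, and shows that for each large $n$ the estimator is inconsistent as data sets accumulate. The choice $\A = \Sg$ gives the excess prediction error, $\alpha\sigma^2 h \tr(\Sg)/n$. That $\A$ enters only through its trace means that the error is spread evenly over well and poorly determined directions. Such an even spread is familiar from adaptive filters with a small fixed step size \citep{Widr1976}. There the user sets its level, while here the level results from the feedback between error and penalty.

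\begin{theorem} \label{thm:penalty} (Limit law of the cross-validated penalty parameter) \\
Suppose that A1 holds and let $t/\sqrt{p} \to \infty$. Then $n/(h\lambda_t)$ converges in distribution to $(\alpha + G)_+$, and $P(\lambda_t = \infty) \to \Phi(-\alpha) \approx 0.20$.
\end{theorem}

The finite penalties thus stop growing at the order $n\sqrt{p}$, and about a fifth of the data sets is ignored, whatever the values of $\gamma$, $\sigma$ and $\Sg$.

For intuition take $\Sg = \I$ and write the current squared error as $v \sigma^2 \sqrt{2p}/n$. The best value of $n/\lambda$ is then about $hv$. The slope of the LOOCV criterion at $\lambda = \infty$ is a $U$-statistic of the kind used to test for the presence of any effect \citep{Zhon2011}, and it estimates $v$ with a standard normal error. LOOCV therefore uses $h(v+G)_+$, the positive part being the usual effect of a boundary \citep{Cher1954}. The update changes $v$ by about $h[(v+G)_+^2 - 2v(v+G)_+]$, the noise let in minus the error removed. This has mean $h\,b(v)$, which vanishes at $v = \alpha$. The proofs make this precise, extend it to general $\Sg$, and control the rare poor choices of the penalty that occur in an unlimited sequence.

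\section{Comparisons}
The estimator is compared first with pooling of the data and then with other ways of choosing the penalty. Both comparisons use a stronger assumption.
\begin{itemize}
\item[\underline{\textit{A2}}] Assumption A1 holds, $\Sg = \I$, and $\|\bb_0 - \bb\|/\sigma$ is bounded away from zero.
\end{itemize}

\subsection{Pooled least squares}
Least squares on the union of the first $t$ data sets has mean squared error $\sigma^2 p/(nt - p - 1)$, which is asymptotic to $\sigma^2 p/(nt)$ as $t \to \infty$. Define the decreasing function $\chi : (0,\infty) \to (\alpha,\infty)$ by
\begin{equation} \label{eq:chi}
\int_{\chi(\tau)}^\infty \frac{dv}{(v^2-1)\Phi(v) + v\phi(v)} = \tau .
\end{equation}
It is the solution of $\chi' = b(\chi)$ that starts at infinity.

\begin{theorem} \label{thm:curve} (Learning curve of the cross-validated updated ridge estimator) \\
Suppose that A2 holds and let $t \to \infty$ at any rate. Then, in probability and in mean,
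\[
\frac{n \|\hat{\bb}_t - \bb\|^2}{\sigma^2 \sqrt{2p} \; \chi\big(t\sqrt{2/p}\,\big)} \to 1 .
\]
Moreover, $\tau\chi(\tau) > 1$ for all $\tau > 0$, $\tau\chi(\tau) \to 1$ as $\tau \to 0$, and $\chi(\tau) \to \alpha$ as $\tau \to \infty$.
\end{theorem}

The ratio of the mean squared errors of the updated and the pooled estimator is thus asymptotic to $\tau\chi(\tau)$ with $\tau = t\sqrt{2/p}$. For $t \to \infty$ it tends to one if and only if $t = o(\sqrt{p})$. In that range nothing is lost by discarding old data. In the long run the updated estimator is as accurate as least squares on
\[
\alpha^{-1}\sqrt{p/2} \approx 0.84\sqrt{p}
\]
data sets. The simulation of \citet{VWB2020} has $n = 25$, $p = 101$ and $\sigma^2 = 0.04$. There the limit formulas give a floor of $0.019$ for $\|\hat{\bb}_t - \bb\|^2$, or between eight and nine data sets. We make no claim about their accuracy at so small a sample size.

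\subsection{Other tuning rules}
One may wonder whether a better criterion would keep up with pooling for longer. Call a tuning rule \textit{memoryless} if
\[
\lambda_t = \Lambda_n\big(\X_t\X_t^\top, \, \Y_t - \X_t\hat{\bb}_{t-1}\big)
\]
for a measurable, $[0,\infty]$-valued function $\Lambda_n$ that may depend on $p$ and $\sigma$ but not on $t$. These rules see only the current design and residuals and are invariant under rotation of the covariates. They include LOOCV, cross-validation with fixed folds, generalized cross-validation and marginal likelihood maximization. Say that a rule \textit{keeps pace with pooling} at $T = T_n$ if its estimator (\ref{eq:update}) satisfies
\[
\max_{T \le t \le 2T} \Big| \frac{nt\,\|\hat{\bb}_t - \bb\|^2}{\sigma^2 p} - 1 \Big| \to 0 \quad \text{in probability.}
\]

\begin{theorem} \label{thm:horizon} (Horizon of memoryless tuning) \\
Suppose that A2 holds.
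\begin{compactitem}
\item[i)] If $T \to \infty$ and $T/\sqrt{p} \to 0$, LOOCV keeps pace with pooling at $T$.
\item[ii)] If $T/\sqrt{p}$ has a positive, finite limit, no memoryless rule keeps pace with pooling at $T$.
\end{compactitem}
\end{theorem}

The reason for part \textit{ii)} is that keeping pace requires $\lambda_t \approx nt$ at most updates. A memoryless rule has to infer $t$ from the size of the current error, and after order $\sqrt{p}$ updates one data set no longer allows this.

\section{Conclusion}
In the high-dimensional Gaussian model A1, ridge updating with LOOCV learns down to the level at which a single data set cannot detect the remaining error, and stays there. We found this level exactly, together with the law of the selected penalty. Under A2 we also found the learning curve, and showed that every memoryless rule falls out of step with pooling by the time LOOCV does, up to constant factors. A study that is to run for more than about $\sqrt{p}$ batches thus has reason to let its tuning use something of the past, if only the number of batches.

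Our results do not cover the constrained cross-validation of \citet{VWB2020}, which does use earlier data. Nor do they cover $p/n \to 1$, non-Gaussian data, changing sets of covariates, or the logistic model. Shepp's constant arises here through an identity of equations, and we do not know a direct link to his stopping problem.

\section*{Supplementary Material I: a single update}
By scaling we take $\sigma = 1$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the constants in the assumptions unless stated otherwise. They may change from line to line, and $n$ is taken large enough. Put
\[
\nu = \tr(\Sg^2)/n \asymp 1, \qquad \delta = n^{-0.45}.
\]
Then $h \asymp n^{-1/2}$, $\delta^{5/2} = o(h^2)$ and $\delta^4 = o(h^3)$.

In this part we condition on the past and drop the index of the data set. Let $\bt = \bb - \hat{\bb}_{t-1}$. The update adds to $\hat{\bb}_{t-1}$ the ordinary ridge fit of the residual $\y = \X\bt + \be$ on $\X$. Parametrize the penalty by $a = n/(n+\lambda) \in [0,1]$ and let $\K = \X\X^\top/n$. This fit is
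\[
\hat{\bt}(a) = n^{-1}\X^\top g_a(\K)\y, \qquad g_a(d) = \frac{a}{1-a+ad} \ \text{ for } d > 0, \qquad g_a(0) = 0 .
\]
Write $\CV(a)$ for the LOOCV criterion, $\hat{a}$ for its minimizer, and $\x_i^\top$ for the rows of $\X$. Define
\begin{gather*}
r = \bt^\top\Sg\bt, \qquad u = \bt^\top\Sg^2\bt, \qquad R(a) = [\bt - \hat{\bt}(a)]^\top \Sg [\bt - \hat{\bt}(a)], \\
\z = n^{-1}\X^\top\y, \qquad U = n^{-2}\sum\nolimits_{i \ne j} y_i y_j \x_i^\top\x_j .
\end{gather*}
After the update, $\bt$ and $r$ become $\bt' = \bt - \hat{\bt}(\hat{a})$ and $r' = R(\hat{a})$. For a function $f$, let $\av(f)$ and $\var(f)$ be the mean and variance of $f(d)$ over the $n$ eigenvalues $d$ of $\K$. Fix a symmetric $\A$ with $\|\A\| \le 1$. All bounds are uniform in $\bt$ and $\A$.

We use three standard facts.
\begin{compactitem}
\item[(F1)] The singular values of an $N \times m$ standard Gaussian matrix, $N \ge m$, lie within $\sqrt{m} + s$ of $\sqrt{N}$ with probability at least $1 - 2e^{-s^2/2}$ \citep[Theorem II.13]{Davi2001}.
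\item[(F2)] A polynomial $V$ of degree at most $k$ in Gaussian variables satisfies $\|V\|_{L^q} \le (q-1)^{k/2}\|V\|_{L^2}$ for $q \ge 2$ \citep[Theorem 5.10]{Jans1997}.
\item[(F3)] If $(\bxi_i, \bxi_i')$ are i.i.d.\ pairs of vectors in $\mathbb{R}^p$ with $\|\E\bxi_i\bxi_i^\top\| \le s$ and $\|\E\bxi_i'\bxi_i'^\top\| \le s'$, then $n^{-2}\sum_{i \ne j}\bxi_i^\top\bxi_j'$ has variance at most $Css'/n$.
\end{compactitem}
To verify (F3), center the vectors. The two linear terms have variance at most $ss'/n$ each, and the doubly centered term at most $2pss'/n^2$.

\begin{lemma} \label{lem:good}
We have $\E(U-u)^2 \le C(1+r)^2/n$. There is an event $\G$, depending on $\bt$ and $\A$, with $P(\G^c) = O(n^{-k})$ for every fixed $k$, on which the following hold.
\begin{compactitem}
\item[a)] $\K$ has rank $\min(n,p)$, its nonzero eigenvalues lie in a fixed interval $[d_-, d_+] \subset (0,\infty)$, $\|\X\bt\|^2 \le 2nr$ and $\|\be\|^2 \le 2n$.
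\item[b)] Let $\mathcal{S} = [d_-,d_+]$ if $p > n$ and $\mathcal{S} = \{0\} \cup [d_-,d_+]$ if $p < n$. For all $i$ and all $f$ on $\mathcal{S}$ with supremum norm and Lipschitz constant at most one,
\[
f(\K)_{ii} = \av(f) + O(\delta), \quad n^{-1}\be^\top f(\K)\be = \av(f) + O(\delta), \quad n^{-1}(\X\bt)^\top f(\K)\be = O(\delta\sqrt{r}).
\]
\item[c)] $|\var(d) - \nu| \le \delta$, $|U - u| \le \delta(1+r)$, and for $\B \in \{\A, \Sg\}$,
\[
|\bt^\top\B\z - \bt^\top\B\Sg\bt| \le \delta\sqrt{r(1+r)}, \qquad \z^\top\B\z = \tr(\B\Sg)/n + O(r+\delta).
\]
\end{compactitem}
\end{lemma}

\begin{proof}
Part \textit{a)} follows from (F1), $\gamma \ne 1$ and chi-square tail bounds.

For \textit{b)}, let $\Pj_m$ project on the $m$ leading eigenvectors of $\K$, for $m \le \min(n,p)$ and for $m = n$. The law of $\X$ is invariant under rotations from the left, so $\Pj_m$ is a uniformly distributed projection of rank $m$, independent of $\be$. For $m < n$, $(\Pj_m)_{ii}$ has the law of $\chi^2_m/(\chi^2_m + \chi^2_{n-m})$ with independent chi-squares. Also $\be^\top\Pj_m\be$ is $\chi^2_m$, and given $\X$ the variable $(\X\bt)^\top\Pj_m\be$ is centered normal with variance at most $\|\X\bt\|^2$. By a union bound, with the required probability and for all $i$ and $m$,
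\[
|(\Pj_m)_{ii} - m/n| \le \delta, \qquad |\be^\top\Pj_m\be - m| \le n\delta, \qquad |(\X\bt)^\top\Pj_m\be| \le n\delta\sqrt{r}.
\]
Summation by parts gives $f(\K) = \sum_m c_m\Pj_m$ with $\sum_m |c_m| \le C$, and \textit{b)} follows.

For \textit{c)}, the vectors $\bxi_i = y_i\x_i$ have mean $\Sg\bt$, $\|\E\bxi_i\bxi_i^\top\| \le C(1+r)$ and $\E\|\bxi_i\|^4 \le Cn^2(1+r)^2$, and $\z$ is their average. Thus $\E U = (1 - 1/n)u$, and (F3) gives the bound on $\E(U-u)^2$. Likewise $\z^\top\B\z$ has mean $\tr(\B\Sg)/n + O(r)$ and variance $O((1+r)^2/n)$, by (F3) for the terms $i \ne j$ and by independence for the terms $i = j$. The variance of $\bt^\top\B\z$ is $O(r(1+r)/n)$. Next, $\var(d)$ is the sum of $n^{-2}\sum_{i \ne j}(\x_i^\top\x_j)^2/n$ and the empirical variance of the $\K_{ii}$. The summands $(\x_i^\top\x_j)^2/n$ have mean $\nu$ and bounded variance, and the empirical variance is $O(1/n)$ in $L^2$. So $\var(d) - \nu$ is $O(n^{-1/2})$ in $L^2$. All these quantities are Gaussian polynomials of degree at most four. Now apply (F2) and Markov's inequality with a large $q$.
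\end{proof}

\begin{lemma} \label{lem:path}
We have $\E\sup_a R(a)^4 \le C(1+r)^4$. On $\G$ the following hold for all $a \in [0,1]$.
\begin{compactitem}
\item[a)] $R$ is $C(1+r)$-Lipschitz, and $R(a) \le r - 2ar/\kappa + C(a^2+\delta)(1+r)$.
\item[b)] If $r \le 1$ and $\B \in \{\A,\Sg\}$, then
\[
[\bt - \hat{\bt}(a)]^\top\B[\bt - \hat{\bt}(a)] - \bt^\top\B\bt = -2a\,\bt^\top\B\Sg\bt + a^2\frac{\tr(\B\Sg)}{n} + O\big(a\delta\sqrt{r} + a^2(\sqrt{r} + \delta + a)\big).
\]
\item[c)] If $\Sg = \I$, then $R(a) \ge (1 - Ca)_+^2\, r + ca^2 - C\delta\sqrt{r}$.
\end{compactitem}
\end{lemma}

\begin{proof}
Decompose
\begin{equation} \label{eq:split}
\bt - \hat{\bt}(a) = [\I - n^{-1}\X^\top g_a(\K)\X]\bt - n^{-1}\X^\top g_a(\K)\be .
\end{equation}
By the singular value decomposition the two terms have norms at most $\|\bt\|$ and $\|\X^+\be\|$, with $\X^+$ the pseudo-inverse. Moreover $\|\X^+\be\|^2 \le \kappa\|(\X\Sg^{-1/2})^+\be\|^2$. The last squared norm is distributed as a ratio $\chi^2_{\min(n,p)}/\chi^2_{|n-p|+1}$ of independent variables. Its fourth moment is bounded because $\gamma \ne 1$. This proves the first claim.

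On $[d_-,d_+]$ we have $g_a = a + O(a^2)$ and $\partial_a g_a = O(1)$. Hence, on $\G$, the vectors $\z$ and $\partial_a\hat{\bt}(a)$ have norm $O(\sqrt{1+r})$, and $\|\hat{\bt}(a) - a\z\| \le Ca^2\sqrt{1+r}$. Expanding the quadratic form and using Lemma \ref{lem:good}\textit{c} and $u \ge r/\kappa$ gives \textit{a)} and \textit{b)}.

For \textit{c)}, the first term in (\ref{eq:split}) has norm at least $(1-Ca)_+\sqrt{r}$. By Lemma \ref{lem:good}\textit{b}, the second has squared norm $n^{-1}\be^\top\K g_a(\K)^2\be \ge ca^2$, and their inner product $n^{-1}(\X\bt)^\top[g_a(\K) - \K g_a(\K)^2]\be$ is $O(\delta\sqrt{r})$.
\end{proof}

Part \textit{a)} of the next lemma is the known consistency of LOOCV \citep{Pati2021,Hast2022}. We need it uniformly in $\bt$, and prove it by the usual stability argument \citep[see][]{Bous2002}. Part \textit{b)} is the finer statement that drives the results. Its first step is the comparison with generalized cross-validation \citep{Golu1979}.

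\begin{lemma} \label{lem:cv} \mbox{}
\begin{compactitem}
\item[a)] $\sup_a |\CV(a) - 1 - R(a)|/(1+r) \to 0$ in probability, uniformly in $\bt$.
\item[b)] There is a constant $r_* \in (0,1]$ such that for $r \le r_*$, on $\G$,
\[
\hat{a} \le C(r+\delta), \qquad \nu\hat{a} = U_+ + O\big((r+\delta)^2\big), \qquad \hat{a} = 0 \iff U \le 0 .
\]
\end{compactitem}
\end{lemma}

\begin{proof}
If $p > n$, let $q_a(d) = 1/(1-a+ad)$. If $p < n$, let $q_a(d) = (1-a)/(1-a+ad)$ for $d > 0$ and $q_a(0) = 1$. Put $\pi_a = q_a/\av(q_a)$. For $0 < a < 1$ the matrix $\pi_a(\K)$ is a multiple of the identity minus the ridge hat matrix. The leave-one-out identity for ridge regression, extended by continuity, therefore reads
\begin{equation} \label{eq:loo}
\CV(a) = n^{-1}\sum\nolimits_{i=1}^n [\pi_a(\K)\y]_i^2 \big/ [\pi_a(\K)_{ii}]^2, \qquad 0 \le a \le 1 .
\end{equation}
On $\G$ we have $\av(q_a) \ge c$, in the case $p < n$ because of the $n-p$ zero eigenvalues. So $\pi_a$ and its first three derivatives in $a$ are bounded and Lipschitz on $\mathcal{S}$, uniformly in $a$. Since $\av(\pi_a) = 1$, Lemma \ref{lem:good}\textit{b} shows that $\pi_a(\K)_{ii} - 1$ and its first two derivatives in $a$ are $O(\delta)$. In particular, $\CV$ is $C(1+r)$-Lipschitz on $\G$.

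\textit{a)} As $R$ is also $C(1+r)$-Lipschitz on $\G$, it suffices to treat a fixed $a \in (0,1)$, for which $\lambda \asymp n$. Constants may now depend on $a$. Let $\hat{\bt}^S$ be the fit without the samples in $S$, and $\X_{-S}$ the corresponding design. From $\lambda\|\hat{\bt}^S\|^2 \le \|\y\|^2$, every moment of $\|\hat{\bt}^S\|/\sqrt{1+r}$ is bounded. For $j \notin S$,
\[
\hat{\bt}^S - \hat{\bt}^{S \cup \{j\}} = (\X_{-S}^\top\X_{-S} + \lambda\I)^{-1}\x_j \big(y_j - \x_j^\top\hat{\bt}^{S \cup \{j\}}\big),
\]
whose norm is $O(\sqrt{(1+r)/n})$ in every $L^q$. For $i \in S$ put
\[
D_i^S = (y_i - \x_i^\top\hat{\bt}^S)^2 - 1 - (\bt - \hat{\bt}^S)^\top\Sg(\bt - \hat{\bt}^S).
\]
Sample $i$ is independent of every fit that omits it. Hence, in $L^2$, $D_i^S = O(1+r)$ and $D_i^{\{i\}} - D_i^{\{i,j\}} = O((1+r)n^{-1/2})$. Given the other samples, $D_i^{\{i,j\}}$ and $D_j^{\{i,j\}}$ are independent and centered. It follows that $\E(n^{-1}\sum_i D_i^{\{i\}})^2 = O((1+r)^2 n^{-1/2})$. Finally, $n^{-1}\sum_i D_i^{\{i\}}$ differs from $\CV(a) - 1 - R(a)$ by $O((1+r)n^{-1/2})$ in $L^2$.

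\textit{b)} Let $r \le 1$ and work on $\G$. Replacing the denominators in (\ref{eq:loo}) by one changes $\CV$ and its first two derivatives by $O(\delta)$, and leaves $n^{-1}\y^\top\pi_a(\K)^2\y$. Insert $\y = \X\bt + \be$ and apply Lemma \ref{lem:good}\textit{a,b} to $\pi_a^2$ and its derivatives. With $\Gamma(a) = \av(\pi_a^2) = 1 + \var(\pi_a)$ this yields
\begin{equation} \label{eq:gamma}
|\CV'(a) - \Gamma'(a)| + |\CV''(a) - \Gamma''(a)| \le C(r+\delta), \qquad 0 \le a \le 1 .
\end{equation}
We have $\Gamma(0) = 1$ and $\var(\pi_a) \ge ca^2$. For $p > n$ the latter follows from $|q_a(d) - q_a(\tilde{d})| \ge ca|d - \tilde{d}|$ and $\var(d) \ge c$. For $p < n$ it follows from $q_a(0) - q_a(d) \ge ca$ on $[d_-,d_+]$, as the zero and the nonzero eigenvalues each make up a proportion of at least $c$. By (\ref{eq:gamma}),
\[
\CV(a) - \CV(0) \ge ca^2 - Ca(r+\delta)
\]
on all of $[0,1]$. So $\hat{a} \le C(r+\delta)$, and $\hat{a} < 1$ if $r_*$ is small.

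Next, $\partial_a\pi_a(d) = \av(d) - d$ at $a = 0$, so $\Gamma''(0) = 2\var(d)$. As $\Gamma'''$ is bounded, $\CV'' = 2\nu + O(r+\delta)$ on $[0,\hat{a}]$, and this is positive if $r_*$ is small. The left-out prediction of $y_i$ is zero at $a = 0$, with derivative $n^{-1}\sum_{j \ne i}y_j\x_i^\top\x_j$. Hence $\CV'(0) = -2U$. If $\hat{a} = 0$, then $\CV'(0) \ge 0$ and $U \le 0$. If $\hat{a} > 0$, then $\CV'(\hat{a}) = 0$ and $U = \hat{a}[\nu + O(r+\delta)] > 0$.
\end{proof}

Lemmas \ref{lem:path}\textit{b} and \ref{lem:cv}\textit{b} together give, for $r \le r_*$ and on $\G$,
\begin{align}
\bt'^\top\A\bt' - \bt^\top\A\bt &= -2\frac{U_+}{\nu}\bt^\top\A\Sg\bt + \frac{U_+^2}{\nu^2}\frac{\tr(\A\Sg)}{n} + O\big((r+\delta)^{5/2}\big), \label{eq:stepA} \\
r' - r &= \nu^{-1}\big[(U_+ - u)^2 - u^2\big] + O\big((r+\delta)^{5/2}\big). \label{eq:stepR}
\end{align}
In particular $|r' - r| \le C(r+\delta)^2$. Note that $|U_+ - u| \le |U - u|$.

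\begin{lemma} \label{lem:clt}
Fix $L$ and put $v = u/(h\nu)$. Uniformly over $r \le Lh$,
\[
U/(h\nu) = v + G_n + o(1) \quad \text{in } L^2,
\]
where $G_n$ does not depend on $\bt$, has mean zero and variance one, and converges in distribution to $G$. Consequently $\zeta = U_+/(h\nu)$ satisfies $\E\zeta^k = m_k(v) + o(1)$ for $k = 1,2$, uniformly over $r \le Lh$. Its fourth moment is bounded by a constant depending on $L$.
\end{lemma}

\begin{proof}
Let $U_0$ be $U$ with $\y$ replaced by $\be$, and let $\bxi_i' = \x_i\x_i^\top\bt$. Then $U - U_0 = n^{-2}\sum_{i \ne j}(2\varepsilon_i\x_i + \bxi_i')^\top\bxi_j'$. This has mean $(1-1/n)u$ and, by (F3), variance $O(r/n) = o(h^2)$. The vector $\mathbf{w} = \X^\top\be/\|\be\|$ is $\mathcal{N}(\mathbf{0},\Sg)$ and independent of $\be$, and
\[
U_0 = n^{-2}\|\be\|^2(\|\mathbf{w}\|^2 - \tr\Sg) - n^{-2}\sum\nolimits_i \varepsilon_i^2(\|\x_i\|^2 - \tr\Sg).
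\]
The last term is $O(1/n)$ in $L^2$. As $h\nu = (2\tr\Sg^2)^{1/2}/n$, the expansion holds with $G_n = (\|\mathbf{w}\|^2 - \tr\Sg)/(2\tr\Sg^2)^{1/2}$, which is asymptotically normal by Lyapunov's theorem. Because $\E G_n^2 = 1$, the variables $G_n$ and $G$ can be coupled so that $G_n - G \to 0$ in $L^2$. This gives the first two moments of $\zeta$. The bound on the fourth follows from (F2) applied to $U$.
\end{proof}

\section*{Supplementary Material II: the sequence of updates}
Write $\bt_t = \bb - \hat{\bb}_t$ and $r_t = \bt_t^\top\Sg\bt_t$. We first bound the error at all times.

\begin{lemma} \label{lem:drift}
For every $\bt$,
\begin{equation} \label{eq:drift}
\E\, r'^2 \le r^2 - c\,r^3/(1+r) + Ch^3 .
\end{equation}
Consequently $(\E r_t^2)^{1/2} \le C(t^{-1} + h)$ for all $t \ge 1$.
\end{lemma}

\begin{proof}
Let $r \le r_*$. By the moment bound in Lemma \ref{lem:path}, the event $\G^c$ contributes $o(h^3)$ to $\E r'^2$. By (\ref{eq:stepR}), $\E(U-u)^2 \le Ch^2$ and $u \ge r/\kappa$,
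\[
\E\, r'^2 \le r^2 + 2r\big[Ch^2 - cr^2 + C(r+\delta)^{5/2}\big] + C(r+\delta)^4 + o(h^3).
\]
After decreasing $r_*$, the terms in $r^{7/2}$ and $r^4$ are absorbed by the negative term. Further, $r\delta^{5/2} \le rh^2$, $\delta^4 = o(h^3)$, and $rh^2 \le \eta r^3 + \eta^{-1/2}h^3$ for every $\eta > 0$. This proves (\ref{eq:drift}) for $r \le r_*$.

Let $r > r_*$, so that $r \asymp 1+r$. By Lemma \ref{lem:cv}\textit{a}, $r' \le \min_a R(a) + o_P(1+r)$. Take $a$ a small multiple of $r/(1+r)$ in Lemma \ref{lem:path}\textit{a}. Then $r' \le r - cr^2/(1+r)$ with probability tending to one, uniformly in $\bt$, and on that event $r'^2 \le r^2 - cr^3/(1+r)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:path}, the complement contributes $o((1+r)^2)$, which is absorbed. This proves (\ref{eq:drift}).

The function $r^3/(1+r)$ is convex as a function of $r^2$. By Jensen's inequality, $\rho_t = (\E r_t^2)^{1/2}$ satisfies $\rho_{t+1}^2 \le \rho_t^2 - c\rho_t^3/(1+\rho_t) + Ch^3$. So there is a constant $C_1$ with the following two properties. If $\rho_t \ge C_1h$, then $\rho_{t+1} \le \rho_t - c\rho_t^2/(1+\rho_t)$. If $\rho_t < C_1h$, then $\rho_{t+1} \le 2C_1h$. As $\rho_0$ is bounded, $1/\rho_t$ increases by at least a constant at each step until $\rho_t < C_1h$. From then on $\rho_t \le 2C_1h$.
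\end{proof}

On the scale $r \asymp h$ the error follows a differential equation, as in the theory of adaptive algorithms \citep{Benv1990}. For symmetric $p \times p$ matrices put
\begin{gather*}
\langle\A,\Q\rangle = p^{-1}\tr(\A\Q), \qquad v(\Q) = \tr(\Sg^2\Q)/\tr\Sg^2, \\
\mathcal{B}(\Q) = m_2(v(\Q))\,\Sg - m_1(v(\Q))\,(\Sg\Q + \Q\Sg).
\end{gather*}
The rescaled error is $\Th_t = (n/h)\bt_t\bt_t^\top$. Note that $v(\Th_t)$ is the quantity $v$ of Lemma \ref{lem:clt} at $\bt = \bt_t$.

\begin{lemma} \label{lem:ode}
The function $b$ has a unique positive root $\alpha$ and is negative beyond it. For positive semi-definite $\Q(0)$, the solution of $\dot{\Q} = \mathcal{B}(\Q)$ exists for all $\tau \ge 0$, and
\[
\sup\nolimits_{\|\A\| \le 1} |\langle\A, \Q(\tau) - \alpha\I\rangle| \le C\big(1 + \langle\I,\Q(0)\rangle\big)e^{-c\tau}.
\]
\end{lemma}

\begin{proof}
Let $\psi = m_2/(2m_1)$, so that $b(v) = 2m_1(v)[\psi(v) - v]$. From $m_2' = 2m_1$ and $m_1' = \Phi$ we get $\psi' = 1 - \Phi m_2/(2m_1^2)$. The Cauchy--Schwarz inequality gives $m_1^2 \le \Phi m_2$. The function $m_2$ is log-concave, being a convolution of log-concave functions, and this gives $\Phi m_2 \le 2m_1^2$. Hence $0 \le \psi' \le 1/2$. Since $\psi(0) > 0$, the first claim follows, and $|\psi(v) - \alpha| \le |v - \alpha|/2$.

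Work in a basis in which $\Sg$ is diagonal with elements $\ell_j$. By variation of constants $\Q(\tau)$ stays positive semi-definite, so $v = v(\Q) \ge 0$ and $m_1(v) \ge \phi(0)$. The numbers $D_j = \Q_{jj} - \alpha$ satisfy
\[
\dot{D}_j = 2m_1(v)\,\ell_j\,[\psi(v) - \alpha - D_j], \qquad v - \alpha = \sum\nolimits_j \ell_j^2 D_j \Big/ \sum\nolimits_j \ell_j^2 .
\]
Therefore, for almost all $\tau$,
\[
\frac{d}{d\tau}\sum_j \ell_j|D_j| \le 2m_1(v)\sum_j \ell_j^2\big(\tfrac12|v - \alpha| - |D_j|\big) \le -m_1(v)\sum_j \ell_j^2|D_j| \le -\frac{\phi(0)}{\kappa}\sum_j \ell_j|D_j| .
\]
The off-diagonal part of $\Q(\tau)$ is that of $\Q(0)$ multiplied on both sides by $e^{-\mu\Sg}$, where $\mu = \int_0^\tau m_1(v) \ge \phi(0)\tau$. Its trace norm is thus at most $2e^{-2\mu/\kappa}\tr\Q(0)$. These two bounds exclude blow-up and prove the lemma.
\end{proof}

\begin{lemma} \label{lem:fluid}
Fix $M$ and $\tau$. Start the updating at any $\bt_0$ with $r_0 \le Mh$, and let $\Q$ solve $\dot{\Q} = \mathcal{B}(\Q)$ with $\Q(0) = \Th_0$. Then $\langle\A, \Th_k - \Q(kh)\rangle \to 0$ in probability, uniformly in $\bt_0$, in $\|\A\| \le 1$ and in $k \le \tau/h$.
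\end{lemma}

\begin{proof}
Fix $L > M$ and let $S$ be the first $k$ with $r_k > Lh$. By (\ref{eq:drift}), $r_k^2 - Ch^3k$ is a supermartingale. Optional stopping gives
\begin{equation} \label{eq:exit}
P(S \le \tau/h) \le (M^2 + C\tau)/L^2 .
\end{equation}
Below, constants may depend on $L$ and $\tau$. Condition on the first $j$ updates and suppose $j < S$. By (\ref{eq:stepA}), and because $\G^c$ is negligible by Lemmas \ref{lem:good} and \ref{lem:path},
\[
\langle\A, \Th_{j+1} - \Th_j\rangle = h\big[\zeta^2\langle\A,\Sg\rangle - \zeta\langle\A, \Sg\Th_j + \Th_j\Sg\rangle\big] 1_{\G} + o(h) \quad \text{in } L^2 .
\]
By Lemma \ref{lem:clt} this increment has conditional mean $h\langle\A,\mathcal{B}(\Th_j)\rangle + o(h)$ and conditional variance $O(h^2)$. The martingale formed by the centered increments, stopped at $S$, is therefore $O(h^{1/2})$ in $L^2$ up to time $\tau/h$.

By Lemma \ref{lem:ode} the trace norm of $\Q$ stays $O(p)$. Hence $\langle\A, \Q(jh+h) - \Q(jh)\rangle = h\langle\A,\mathcal{B}(\Q(jh))\rangle + O(h^2)$. With $\bm{\Delta}_j = \Th_j - \Q(jh)$ we also have, for $j < S$,
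\[
|\langle\A, \mathcal{B}(\Th_j) - \mathcal{B}(\Q(jh))\rangle| \le C|\langle\Sg^2, \bm{\Delta}_j\rangle| + C|\langle\A\Sg + \Sg\A, \bm{\Delta}_j\rangle| .
\]
Put $e_k = \sup_{\|\A\| \le 1}\E\big[1_{\{k \le S\}}|\langle\A,\bm{\Delta}_k\rangle|\big]$, with the supremum over nonrandom symmetric matrices outside the expectation. Summing the increments gives $e_k \le o(1) + Ch\sum_{j<k}e_j$. By Gronwall's inequality, $\max_{k \le \tau/h}e_k \to 0$. Now let $L \to \infty$ and use (\ref{eq:exit}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
Part \textit{i)} follows from Lemma \ref{lem:drift}. For \textit{ii)} we may take $\|\A\| \le 1$. Fix $M$ and $\tau$, and let $t_1 = t - \lfloor\tau/h\rfloor$. As $th \to \infty$, eventually $t_1 \ge 1/h$, and then $P(r_{t_1} > Mh) \le C/M^2$ by Lemma \ref{lem:drift}. On the complementary event, the Markov property and Lemmas \ref{lem:ode} and \ref{lem:fluid} give
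\[
|\langle\A, \Th_t - \alpha\I\rangle| \le C(1+M)e^{-c\tau} + o_P(1).
\]
Let $\tau \to \infty$ and then $M \to \infty$. Thus $\langle\A, \Th_t - \alpha\I\rangle \to 0$ in probability. It is bounded in $L^2$ by Lemma \ref{lem:drift}, so it also tends to zero in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:penalty}]
Theorem \ref{thm:floor} with $\A = \Sg^2$ gives $v(\Th_{t-1}) \to \alpha$ in probability, and $r_{t-1} = O_P(h)$. By Lemma \ref{lem:clt}, $U/(h\nu)$ at the $t$-th update converges in distribution to $\alpha + G$. Both claims follow from Lemma \ref{lem:cv}\textit{b}, since $n/\lambda_t = \hat{a}/(1-\hat{a})$ and $\delta^2 = o(h)$.
\end{proof}

From here on A2 holds. Then $u = r$, $\nu = p/n$, $h = \sqrt{2/p}$ and $v(\Th_t) = r_t/(h\nu)$.

\begin{lemma} \label{lem:early}
Let $M$ be a large constant, $T \to \infty$ and $Th \le 1/(8M)$. Then
\[
\limsup_{n \to \infty} P\Big(\max_{T \le t \le 2T}\Big|\frac{\nu}{t\,r_t} - 1\Big| > M^{-1/4}\Big) \le C/M .
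\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:drift} there is a fixed $t_0$ with $P(r_{t_0} > 1/M) \le 1/M$. By Lemma \ref{lem:path}\textit{c}, $r' \ge c\min(r,1) - C\delta\sqrt{r}$ on $\G$. As $r_0 \ge c$ and each $r_k$ is $O_P(1)$, induction gives $1/r_{t_0} = O_P(1)$. The events $\G$ of the first $2T$ updates all occur with probability tending to one. We work on their intersection with $\{r_{t_0} \le 1/M\}$.

Let $r$ lie in $\mathcal{I} = [Mh\nu, 1/M]$. Then $|r' - r| \le C(r+\delta)^2 \le r/2$, and $1/r' - 1/r = -(r'-r)/r^2 + O((r'-r)^2/r^3)$. Using (\ref{eq:stepR}), $\delta^{5/2} = o(h^2)$ and $\delta^4 = o(h^3)$, we get
\begin{equation} \label{eq:recip}
\frac{\nu}{r'} - \frac{\nu}{r} = 1 - \frac{(U_+ - r)^2}{r^2} + O(M^{-1/2}).
\end{equation}
The sequence cannot leave $\mathcal{I}$ at the top. Indeed, for $r \ge 1/(2M)$ the right-hand side is positive because $|U_+ - r| \le 2\delta$, and for smaller $r$ we have $r' \le 2r \le 1/M$. The right-hand side is also at most two. So for $t_0 \le k \le 2T$, up to and including the time of a first exit, $\nu/r_k \le \nu/r_{t_0} + 4T \le O_P(1) + 1/(2Mh)$. Outside an event of vanishing probability this is less than $1/(Mh)$, and there is no exit at the bottom either.

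We may thus sum (\ref{eq:recip}) from $t_0$ to any $t \le 2T$. For $r \in \mathcal{I}$, Lemma \ref{lem:good} gives $\E(U_+ - r)^2/r^2 \le C/M^2$. By Markov's inequality, the sum of these nonnegative terms over the steps $k < 2T$ with $r_k \in \mathcal{I}$ exceeds $T/M$ with probability at most $C/M$. Otherwise $\nu/(t r_t) = 1 + O(M^{-1/2}) + o_P(1)$ uniformly over $T \le t \le 2T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
For $v > \alpha$ let $F(v) = \int_v^\infty ds/[-b(s)]$. We have $-b(v) = v^2 - \E[(v+G)_+ - v]^2$, and the expectation lies in $(0,1]$. Hence $F$ is finite, $F(v) > 1/v$, and $vF(v) \to 1$ as $v \to \infty$. As $b$ is smooth and $b(\alpha) = 0$, $F(v) \to \infty$ when $v \downarrow \alpha$. So $\chi = F^{-1}$ in (\ref{eq:chi}) is well defined and has the stated properties.

It remains to show that $v(\Th_t)/\chi(th) \to 1$. By passing to subsequences we may assume $th \to \tau \in [0,\infty]$. If $\tau = \infty$, use Theorem \ref{thm:floor}. If $\tau = 0$, use Lemma \ref{lem:early} with $T = t$ and let $M \to \infty$. If $0 < \tau < \infty$, take $T = \lfloor 1/(8Mh)\rfloor$ with $M$ large. By Lemma \ref{lem:early}, $v(\Th_T) \in [4M, 16M]$ with probability at least $1 - C/M - o(1)$. For $\Sg = \I$ the function $v(\Q(\cdot))$ solves $\dot{v} = b(v)$. On that event Lemma \ref{lem:fluid}, started at time $T$, gives
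\[
v(\Th_t) = \chi\big(F(v(\Th_T)) + \tau - 1/(8M)\big) + o_P(1).
\]
As $M \to \infty$ the argument of $\chi$ tends to $\tau$, which proves convergence in probability. Since $\chi(th) \ge \max\{\alpha, 1/(th)\}$, the ratio is bounded in $L^2$ by Lemma \ref{lem:drift}, and convergence in mean follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
Part \textit{i)} follows from Lemma \ref{lem:early} by letting $M \to \infty$.

For \textit{ii)}, suppose that a memoryless rule keeps pace at $T \asymp \sqrt{n}$. Let $r_t$ be its squared error and $a_t = n/(n+\lambda_t)$. Lemmas \ref{lem:good} and \ref{lem:path} do not depend on the rule. With probability tending to one, the events $\G$ of updates $T+1,\ldots,2T$ all occur and $r_t = (1+o(1))\nu/t$ uniformly over $T \le t \le 2T$. Since $r_{t+1} = R(a_{t+1})$, Lemma \ref{lem:path}\textit{c} then forces $a_{t+1} = o(1)$ uniformly over $T \le t < 2T$. As $\delta = o(\sqrt{r_t})$, the remainder in Lemma \ref{lem:path}\textit{b} is $o(a_{t+1}^2 + r_t^2)$. With $Z_t = \nu a_{t+1}/r_t - 1$ we obtain
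\[
r_{t+1} - r_t = \nu^{-1}r_t^2\big[(1+o(1))Z_t^2 - 1 + o(1)\big].
\]
Sum over $T \le t < 2T$. Both $r_T - r_{2T}$ and $\sum_t \nu^{-1}r_t^2$ equal $(1+o(1))\nu/(2T)$. Hence $T^{-1}\sum_t Z_t^2 \to 0$ in probability, and so for every $\eta > 0$,
\begin{equation} \label{eq:clock}
T^{-1}\sum\nolimits_{t=T}^{2T-1} P\big(|t\,a_{t+1} - 1| > \eta \ \text{ or } \ r_t > 2\nu/T\big) \to 0 .
\end{equation}

Fix an integer $J$ and let $\eta = 1/(20J)$. Cut $[T,2T)$ into $2J$ blocks of nearly equal length. By (\ref{eq:clock}) we can pick times $t_1,\ldots,t_J$ from every other block at which the probability in (\ref{eq:clock}) is below $1/2$. These times are at least $T/(3J)$ apart, so the intervals $\mathcal{I}_j = [(1-\eta)/t_j, (1+\eta)/t_j]$ are disjoint.

Let $P_r$ be the law of $(\X,\y)$ when $\bt$ is drawn uniformly from the sphere of radius $\sqrt{r}$. For fixed $\bt$ the law of $(\X\X^\top,\y)$ depends on $\bt$ only through $r$. Given the past, the step $a_{t+1}$ thus has the law of the rule's step $a$ under $P_{r_t}$. It follows that there are numbers $s_j \le 2\nu/T$ with $P_{s_j}(a \in \mathcal{I}_j) \ge 1/2$.

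We conclude by the second moment method of signal detection \citep{Ings2010}. Let $\bt_1$ and $\bt_2$ be independent and uniform on the sphere of radius $\sqrt{r}$, let $\omega$ be the cosine of their angle, and let $\x \sim \mathcal{N}(\mathbf{0},\I)$. For $r \le 2\nu/T$,
\begin{align*}
\E_{P_0}\Big(\frac{dP_r}{dP_0}\Big)^2 &= \E_{\bt_1,\bt_2}\big[\E_{\x}\exp(\x^\top\bt_1\,\x^\top\bt_2)\big]^n = \E\big[(1 - r\omega)^2 - r^2\big]^{-n/2} \\
&\le e^{Cnr^2}\,\E e^{nr\omega} \le \exp\big(Cnr^2 + n^2r^2/(2p)\big).
\end{align*}
As $r = O(n^{-1/2})$, this is at most a constant $C_2$ that does not depend on $J$. By the Cauchy--Schwarz inequality, $P_0(a \in \mathcal{I}_j) \ge 1/(4C_2)$ for each $j$. The intervals are disjoint, so $J \le 4C_2$. This is a contradiction, because $J$ was arbitrary.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Benveniste et al.(1990)]{Benv1990}
Benveniste, A., M\'etivier, M. and Priouret, P. (1990). \textit{Adaptive Algorithms and Stochastic Approximations}. Springer.

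\bibitem[Bousquet and Elisseeff(2002)]{Bous2002}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \textit{Journal of Machine Learning Research} 2, 499--526.

\bibitem[Chernoff(1954)]{Cher1954}
Chernoff, H. (1954). On the distribution of the likelihood ratio. \textit{Annals of Mathematical Statistics} 25, 573--578.

\bibitem[Davidson and Szarek(2001)]{Davi2001}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.

\bibitem[Golub et al.(1979)]{Golu1979}
Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. \textit{Technometrics} 21, 215--223.

\bibitem[Hastie et al.(2022)]{Hast2022}
Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \textit{Annals of Statistics} 50, 949--986.

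\bibitem[Ingster et al.(2010)]{Ings2010}
Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \textit{Electronic Journal of Statistics} 4, 1476--1526.

\bibitem[Janson(1997)]{Jans1997}
Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Karpel et al.(2026)]{Karp2026a}
Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D. and Evron, I. (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.

\bibitem[Karpel and Soudry(2026)]{Karp2026b}
Karpel, G. and Soudry, D. (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.

\bibitem[Levinstein et al.(2025)]{Levi2025}
Levinstein, R., Attia, A., Schliserman, M., Sherman, U., Koren, T., Soudry, D. and Evron, I. (2025). Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501.

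\bibitem[Patil et al.(2021)]{Pati2021}
Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In \textit{Proceedings of AISTATS 2021}, PMLR 130.

\bibitem[Shen and Xiu(2026)]{Shen2026}
Shen, Z. and Xiu, D. (2026). Can machines learn weak signals? arXiv:2612.17677.

\bibitem[Shepp(1969)]{Shep1969}
Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. \textit{Annals of Mathematical Statistics} 40, 993--1010.

\bibitem[Van Wieringen and Binder(2020)]{VWB2020}
van Wieringen, W. N. and Binder, H. (2020). Transfer learning of regression models from a sequence of datasets by penalized estimation. arXiv:2007.02117.

\bibitem[Widrow et al.(1976)]{Widr1976}
Widrow, B., McCool, J. M., Larimore, M. G. and Johnson, C. R. (1976). Stationary and nonstationary learning characteristics of the LMS adaptive filter. \textit{Proceedings of the IEEE} 64, 1151--1162.

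\bibitem[Zhao et al.(2024)]{Zhao2024}
Zhao, X., Wang, H., Huang, W. and Lin, W. (2024). A statistical theory of regularization-based continual learning. In \textit{Proceedings of ICML 2024}. arXiv:2406.06213.

\bibitem[Zhong and Chen(2011)]{Zhon2011}
Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. \textit{Journal of the American Statistical Association} 106, 260--274.

\end{thebibliography}

\end{document}
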